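# The Exact Human-Feedback Error Floor of Federated RLHF and the Exponential Cost of Beating It

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee of FedRLHF contains a term $(L/\mu)\lambda H_{\max}$ that neither more rounds nor more clients can remove. We determine how far any algorithm can lower it. Suppose that the intrinsic objective satisfies the Polyak-Łojasiewicz (PL) condition with constant $\mu$, that feedback changes returns by at most $b=\lambda H_{\max}/(1-\gamma)$, and that the learner observes the resulting $L$-smooth objective. For $\kappa=L/\mu\ge4$, the optimal error floor is exactly $(\kappa+1)b$ in shaped return and $(\kappa-1/\kappa)b$ in intrinsic return. FedRLHF with one local step attains both. Beating either by a fraction $\xi$ in dimension $d$ takes $e^{\Omega(\xi d)}$ queries, even with exact gradients, randomization and free communication. Matching algorithms show that an error $\epsilon\ge 6b$ below a floor $F$ costs $(F/\epsilon)^{\Theta(d)}$ queries, up to polynomial factors.

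## 1 Introduction

Reinforcement Learning with Human Feedback (RLHF) trains a policy on rewards shaped by human judgments [2]. Fan et al. [1] proposed FedRLHF, in which clients shape their rewards privately and a server averages their policy updates. Under smoothness and the PL condition, their Theorem 4.1 bounds the optimality gap after $T$ rounds with $K$ clients by

$$\frac{L}{\mu T}\big(J(\theta^*)-J(\theta_0)\big)+\frac{G^2+\sigma^2}{2\mu K}+\frac L\mu\lambda H_{\max}.\tag{1}$$

Their sample complexity theorem accordingly requires $\lambda H_{\max}\le O(\mu\epsilon/L)$.

The last term of (1) looks wasteful. If feedback changes every return by at most $b$, then maximizing the shaped return loses at most $2b$ of intrinsic return, whatever the condition number. Moreover, the proof in [1] inserts a loss of $\lambda H_{\max}$ per round without deriving it. One might expect smoothing, restarts or a better analysis to remove the factor $L/\mu$.

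We show that once feedback is allowed to perturb the PL condition, this factor marks a *sharp complexity threshold*. Specifically:

- We prove that FedRLHF converges to the floors $(\kappa+1)b$ and $(\kappa-1/\kappa)b$, and that no algorithm with $e^{o(d)}$ queries improves either constant (Section 4).
- We determine the cost of every accuracy between $6b$ and the floor, up to polynomial factors and an absolute constant in the exponent (Section 5).
- We show that even when the global objective stays PL, a client training alone can need exponentially more queries than the federation (Section 5.3).

## 2 Background & Related Work

**Federated Policy Optimization.** Zhu et al. [3] remove heterogeneity bias when the average objective is gradient dominated. Labbi et al. [4] bound the bias of federated softmax policy gradient. Like [1], these works give upper bounds for particular algorithms.

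**Optimization under the PL Condition.** Gradient methods converge linearly under this condition [5], at a rate that is optimal among deterministic first-order methods [6]. Masiha et al. [7] give further lower bounds, also for unperturbed objectives. With gradient bias $\zeta$, Ajalloeian and Stich [8] obtain a floor of $\zeta^2/(2\mu)$. If the intrinsic objective is $L$-smooth too, Landau's inequality gives $\zeta^2\le4Lb$, hence a floor of $2\kappa b$ in our setting. Vardhan and Stich [9] study smoothing as a remedy for objectives close to a PL function.

**Bounded Errors in Function Values.** A function within $b$ of a concave one can be maximized to accuracy $O(db)$ with polynomially many queries [10]. Lower bounds are known for approximately convex functions [11, 12], for second-order stationary points [13], and for zeroth-order optimization of smooth strongly convex functions under adversarial noise [14]. We borrow from this literature the idea of hiding a random direction. One of our algorithms adapts perturbed gradient descent [15].

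**What Is New Here.** To our knowledge, neither the exact floor nor the cost of going below it was known for perturbed PL objectives. Our lower bound holds in every dimension, with an exponent independent of $\kappa$. By [10], no construction with a concave intrinsic objective can achieve this when $\log\kappa\ll d\ll\kappa$.

## 3 Problem Formulation

There are $K$ clients, each with a Markov Decision Process (MDP) with discount factor $\gamma\in[0,1)$. They share a policy $\pi_\theta$, where $\theta\in\mathbb R^d$ and $d\ge2$.

### 3.1 Incorporating Human Feedback

As in [1], client $k$ receives the shaped reward $R_k=R_k^0+\lambda H_k$, where $R_k^0$ is intrinsic and $H_k$ is human feedback. Let $J_k(\theta)$ and $J_k^0(\theta)$ be the expected discounted returns for $R_k$ and $R_k^0$.

### 3.2 Global Objective

Let $J$ and $J^0$ be the averages of $J_k$ and $J^0_k$ over clients. The *shaped* and *intrinsic* gaps are

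$$\Delta(\theta)=\sup J-J(\theta),\qquad \Delta^0(\theta)=\sup J^0-J^0(\theta).$$

The first appears in (1). The second is the gap in the global performance metric of [1, Section 5].

### 3.3 Algorithms

In a round of FedRLHF, each client takes $\tau$ stochastic gradient steps of size $\eta$ on $J_k$, and the server averages the results.

Our lower bounds cover a much larger class. An **$N$-query algorithm** adaptively, and possibly randomly, chooses $N$ pairs $(k,\theta)$. It receives $J_k(\theta)$ and $\nabla J_k(\theta)$ exactly, and then outputs any $\hat\theta$. Communication and computation are free.

## 4 Convergence Results

All proofs are in the appendices. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla J_k$ is $L$-Lipschitz.

**Assumption 2 (PL before feedback).** $J^0$ is continuously differentiable and bounded above, and $\|\nabla J^0(\theta)\|^2\ge2\mu\Delta^0(\theta)$ for all $\theta$. We take $\kappa=L/\mu\ge4$.

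**Assumption 3 (Bounded feedback).** $|H_k|\le H_{\max}$ for all $k$. Hence $|J-J^0|\le b:=\lambda H_{\max}/(1-\gamma)$.

*Remark (The model).* Fan et al. state the PL condition for $J$ itself. In that case the standard analysis for $\tau=1$ has no feedback term at all [5]. The term reflects a real obstacle only if feedback can break the condition, so we impose the condition on $J^0$. Section 5.3 returns to their version.

Our queries reveal only the shaped signal, which is all that the FedRLHF update uses. A learner able to switch feedback off could simply optimize $J^0$. The model fits cases where the two parts are inseparable, as when $R^0_k$ is a true preference and $\lambda H_k$ is annotator bias.

We define the two **floors**

$$F=(\kappa+1)\,b,\qquad F^0=(\kappa-1/\kappa)\,b.$$

### 4.2 Convergence and Its Optimality

**Lemma 4.1 (Growth on Balls).** *Let $s(\theta)=\sqrt{2\mu\Delta^0(\theta)}$. If $s(\theta)>0$, then the closed ball of any radius $r$ around $\theta$ contains points $y_-,y_+$ with*

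$$s(y_-)\le(s(\theta)-\mu r)_+,\qquad s(y_+)\ge s(\theta)+\mu r.$$

*Remark.* The first inequality is familiar from proofs of quadratic growth [5]. The second shows that a PL function on $\mathbb R^d$ with bounded gradient is constant. We therefore omit the bounded-gradient and second-moment assumptions of [1].

**Lemma 4.2 (PL Inequality with Feedback).** *Let $P=\|\nabla J(\theta)\|^2/(2\mu)$. Under Assumptions 1–3,*

$$\sqrt{\Delta(\theta)}\le\sqrt P+\sqrt F,\qquad \sqrt{\Delta^0(\theta)}\le\sqrt P+\sqrt{F^0}.$$

**Theorem 4.1 (Convergence to the Floors).** *Under Assumptions 1–3, run FedRLHF with $\tau=1$ and $\eta=1/L$. Suppose that the clients' gradient estimates are unbiased and conditionally independent, with variance at most $\sigma^2$.*

*(a) Let $\hat\theta$ be a uniformly random one of $\theta_0,\dots,\theta_{T-1}$, and let $A_T=\frac{L\Delta(\theta_0)}{\mu T}+\frac{\sigma^2}{2\mu K}$. Then*

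$$\mathbb E\Delta(\hat\theta)\le\big(\sqrt{A_T}+\sqrt F\big)^2,\qquad \mathbb E\Delta^0(\hat\theta)\le\big(\sqrt{A_T}+\sqrt{F^0}\big)^2.$$

*(b) For every $\xi\in(0,1]$,*

$$\mathbb E\Delta(\theta_T)\le e^{-\xi T/(2\kappa)}\Delta(\theta_0)+\frac{\sigma^2}{\xi\mu K}+(1+\xi)F.$$

Call an instance **regular** if it satisfies Assumptions 1–3, its clients are identical, $J^0$ is also $L$-smooth, and $\Delta(0)\le F$.

**Theorem 4.2 (Both Floors Are Sharp).** *Fix $d,K,\gamma,L,\mu,b$ as above, with $b>0$, and fix $\xi\in(0,1)$. For every $N$-query algorithm there is a regular instance on which*

$$\Delta(\hat\theta)>(1-\xi)F\quad\text{and}\quad\Delta^0(\hat\theta)>(1-\xi)F^0$$

*with probability at least $1-2(N+1)e^{-c\xi d}$.*

These theorems have three consequences in our model.

1. **Room for Improvement:** At $\gamma=0$, the last term of (1) lies between $F^0$ and $F$. For intrinsic return it can be lowered by exactly $(\mu/L)\lambda H_{\max}$. For shaped return it must be raised by $\lambda H_{\max}$.
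2. **Tolerable Feedback:** Reaching shaped accuracy $\epsilon$ with $e^{o(d)}$ queries requires $\lambda H_{\max}\le(1+o(1))(1-\gamma)\mu\epsilon/(L+\mu)$. Thus the side condition in [1, Theorem 4.2] is necessary.
3. **No Algorithmic Remedy:** Momentum, smoothing, local steps and additional clients are all covered by Theorem 4.2.

## 5 Accuracy-Complexity Trade-off Analysis

### 5.1 Definitions and Preliminaries

**Definition 5.1 (Query Complexity).** Fix $\bar\Delta\ge F$. Let $N(\epsilon)$ be the least $N$ such that some $N$-query algorithm achieves $\Delta(\hat\theta)\le\epsilon$ with probability at least $1/2$ on every instance satisfying Assumptions 1–3 and $\Delta(0)\le\bar\Delta$. Define $N^0(\epsilon)$ in the same way for the goal $\Delta^0(\hat\theta)\le\epsilon$.

By Theorem 4.1(b), $T_0=O(\kappa\log(2\bar\Delta/F))$ exact gradient steps reach $\Delta=O(\kappa b)$. Both algorithms below begin with this warm start. One *evaluation* of $(J,\nabla J)$ costs $K$ queries.

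### 5.2 The Trade-off

**Lemma 5.1 (Just Below the Floor).** *For $0<\xi\le1/784$, a deterministic algorithm reaches $\Delta^0\le(1-\xi)F^0$ and $\Delta\le(1-\xi/2)F$ with $T_0+O(\kappa\xi^{-3})e^{O(\xi d)}$ evaluations.*

**Lemma 5.2 (Far Below the Floor).** *Let $\epsilon\ge6b$.*

*(a) A deterministic algorithm makes both gaps at most $\epsilon$ with $T_0+O(\kappa)\big(1+14\sqrt{\kappa b/\epsilon}\big)^d$ evaluations.*

*(b) For every $N$-query algorithm there is a regular instance on which both gaps exceed $\epsilon$ with probability at least $1-(N+1)\big(C\epsilon/(\kappa b)\big)^{(d-1)/2}$.*

**Theorem 5.1 (Accuracy-Complexity Trade-off).** *For $6b\le\epsilon<F$,*

$$\tfrac14(F/\epsilon)^{cd}-1\;\le\;N(\epsilon)\;\le\;K\big(T_0+C\kappa d^3(F/\epsilon)^{Cd}\big).$$

*The same holds with $N^0,F^0$ in place of $N,F$.*

In particular, a budget of $N$ queries lowers the floor by a fraction of at most $O(\log(N+2)/d)$. Lemma 5.1 attains this order once $N$ exceeds a fixed polynomial in $K,T_0,\kappa,d$.

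### 5.3 Personalization without Federation

The floor also matters when the PL condition is placed on $J$, as in [1], and feedback is observed separately.

**Theorem 5.2 (Exponential Benefit of Federation).** *Let $K\ge11$, $\kappa\ge4$ and $\xi\in(0,1)$. There is a family of instances satisfying Assumptions 1 and 3, with a common environment and intrinsic reward, in which $J$ is $\mu$-PL and the following hold.*

1. *With exact gradients, FedRLHF comes within $3b$ of $\sup J_1$ in $O(\kappa\log\kappa)$ rounds.*
2. *Client 1 alone, even with separate access to $R_1^0$ and $H_1$, needs at least $\frac14e^{c\xi d}-1$ queries to come within $(1-\xi)(1-1/K)F$ of $\sup J_1$ with probability $1/2$ on every instance.*

## 6 Conclusion and Future Work

When bounded feedback perturbs a PL objective, the factor $L/\mu$ in the FedRLHF bound is unavoidable for algorithms with subexponentially many queries. Plain gradient ascent attains the optimal floor, including its constant. Our hard instances have continuous actions, so structured classes such as tabular policies may behave better. The exact constant in the exponent of Theorem 5.1 remains open.

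## A Proofs of Useful Lemmas

In the appendices we minimize. Write $x=\theta$, $f=-J$, $g=-J^0$ and $h=f-g$, so that $|h|\le b$.

**Proof of Lemma 4.1.** Wherever $s>0$, Assumption 2 gives $\|\nabla s\|\ge\mu$. Fix $0<\mu'<\mu$, and minimize $s(y)+\mu'\|y-x\|$ over the ball. An interior minimizer with $s(y)>0$ would have $\|\nabla s(y)\|\le\mu'$, which is impossible. So a minimizer has $s(y)=0$ or lies on the boundary, and in either case $s(y)\le(s(x)-\mu'r)_+$.

Likewise, a maximizer of $s(y)-\mu'\|y-x\|$ has $s(y)\ge s(x)>0$. It therefore lies on the boundary, and $s(y)\ge s(x)+\mu'r$. Let $\mu'\uparrow\mu$ and use compactness. ∎

**Proof of Lemma 4.2.** Put $s=s(x)$, $p=\|\nabla f(x)\|$ and $\delta=(s-p)_+$. Suppose first that $\delta>0$. Apply Lemma 4.1 with $r_-=\delta/(L+\mu)\le s/\mu$ and with $r_+=\delta/(L-\mu)$. Since $g-\inf g=s(\cdot)^2/(2\mu)$ and $f$ is $L$-smooth,

$$h(y_-)-h(x)\ge\delta r_--\tfrac{L+\mu}2r_-^2=\frac{\delta^2}{2(L+\mu)},$$

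$$h(y_+)-h(x)\le-\delta r_++\tfrac{L-\mu}2r_+^2=-\frac{\delta^2}{2(L-\mu)}.$$

Therefore

$$-b+\frac{\delta^2}{2(L-\mu)}\le h(x)\le b-\frac{\delta^2}{2(L+\mu)},\tag{2}$$

which also holds when $\delta=0$. Comparing the two ends gives $\delta^2/(2\mu)\le F^0$. As $s\le p+\delta$, the intrinsic bound follows.

For the shaped gap, $\inf f\ge\inf g-b$ gives $\Delta(x)\le s^2/(2\mu)+h(x)+b$. By (2),

$$\Delta(x)\le\frac{p^2+2p\delta}{2\mu}+\frac{\kappa}{\kappa+1}\cdot\frac{\delta^2}{2\mu}+2b.\tag{3}$$

This is at most $P+2\sqrt{PF^0}+(\kappa-1)b+2b\le(\sqrt P+\sqrt F)^2$. ∎

**Lemma A.1 (Hidden Direction).** *Suppose that for each unit vector $u$, the value and gradient of $f_u$ agree on a set $Z_u$ with those of one fixed function $\bar f$. Suppose also that $\Pr[x\notin Z_u]\le p_0$ for every $x$ when $u$ is uniform. Then, for every $N$-query algorithm, there is a $u$ for which its output on $f_u$ lies in $Z_u$ with probability at least $1-(N+1)p_0$.*

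*Proof.* Fix the random seed and run the algorithm on $\bar f$. Its queries and output are $N+1$ points that do not depend on $u$. They all lie in $Z_u$ except with probability at most $(N+1)p_0$, and in that case the run on $f_u$ is identical. Average over the seed and choose $u$. ∎

**From functions to MDPs.** Given $(f,g)$ with $|f-g|\le b$, take one state, action space $\mathbb R^d$, and the policy that plays $a=\theta$. Set $R^0=-(1-\gamma)g$ and $\lambda H=-(1-\gamma)h$. Then $J=-f$, $J^0=-g$, and $|H|\le H_{\max}$.

Rescaling the values and arguments of $f$ and $g$ preserves $\kappa$ and the ratios of the gaps to $b$, and achieves any prescribed $\mu$ and $b$. So it suffices to build normalized pairs.

The functions we build are $C^1$ and are smooth on finitely many semialgebraic pieces. A Hessian bound on the pieces is therefore a Lipschitz bound for the gradient. They also have $\nabla f(0)=0$, so $\Delta(0)\le F$ by Lemma 4.2.

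## B Proofs of Main Theorems for Convergence and Optimality

### B.1 Proof of Theorem 4.1

The averaged gradient has variance at most $\sigma^2/K$. With $P_t=\|\nabla J(\theta_t)\|^2/(2\mu)$, smoothness gives

$$\mathbb E\Delta(\theta_{t+1})\le\mathbb E\Delta(\theta_t)-\frac{\mathbb EP_t}\kappa+\frac{\sigma^2}{2LK}.$$

Summing yields $\frac1T\sum_{t<T}\mathbb EP_t\le A_T$. Part (a) follows from Lemma 4.2 and Minkowski's inequality.

Lemma 4.2 also gives $\Delta\le(1+1/\xi)P+(1+\xi)F$. Substitute the resulting lower bound on $P_t$, unroll the recursion, and use $\xi/(1+\xi)\ge\xi/2$. This proves (b). ∎

### B.2 Proof of Theorem 4.2

We start from a one-dimensional profile for which both sides of (2) are tight. We then open an uninformative band of angle about $\alpha$ around the equator. The key point is that this costs only $O(\alpha^2)$ in the constants.

Fix $\nu=1/100$ and $\ell\ge3$. Let $\alpha>0$ be at most a sufficiently small absolute constant, and put $\beta=\alpha/\nu^3$. For a unit vector $u$, write $t=\langle x,u\rangle$ and $\rho=\|x-tu\|$. Subscripts $t$ and $\rho$ denote partial derivatives.

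**Step 1: The Profile.** Define $q$ by $q(0)=0$, with $q'$ interpolating linearly between

$$\Big(-\tfrac1{\ell-1},\,0\Big),\quad(0,\,1),\quad\Big(\tfrac2{\ell+1},\,-1\Big),\quad\Big(\tfrac2{\ell+1}+\tfrac1{\ell-1},\,0\Big)$$

and vanishing elsewhere. Then $|q'|\le1$, and $q'$ is supported in $[-\frac12,1]$. With $b_\pm=\frac1{2(\ell\pm1)}$,

$$-b_-\le q\le b_+,\qquad q(1)=-b_-,\qquad \tfrac3{8\ell}\le b_\pm\le\tfrac1\ell.$$

Let $\Psi(t)=\frac12(1-t)^2+q(t)-\frac\ell4t^2$. Since $|1+q''|\le\ell$,

$$\Psi(0)=\tfrac12,\qquad\Psi'(0)=0,\qquad-\tfrac{3\ell}2\le\Psi''\le\tfrac\ell2,\qquad|\Psi'(t)|\le2\ell|t|.$$

**Step 2: The Band.** Put $n=\sqrt{\rho^2+\beta^2t^2}$ and $\omega=\alpha(n-\beta|t|)$. For $t\ne0$ we have $\omega=\alpha\rho^2/(n+\beta|t|)$, $\omega_\rho=\alpha\rho/n$ and $|\omega_t|=\beta\omega/n$. Hence

$$\begin{gathered}0\le\omega\le\alpha\rho,\qquad|t|\omega\le\tfrac12\nu^3\rho^2,\qquad0\le\omega_\rho\le\alpha,\\ |t|\omega_\rho\le\nu^3\rho,\qquad|\omega_t|\le\alpha\beta,\qquad|t\omega_t|\le\alpha\rho.\end{gathered}\tag{4}$$

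Define

$$D=\operatorname{sign}(t)\,(|t|-\omega)_+,\qquad f=\tfrac\ell4\|x\|^2+\Psi(D).$$

The function $f$ is $C^1$ because $\Psi'(0)=0$. On $Z_u=\{|t|\le\omega\}$, its value and gradient are those of $\frac12+\frac\ell4\|x\|^2$.

Next let

$$U=\tfrac12(1-t)^2+\tfrac\ell4\rho^2,\qquad E=f-U=q(t)+\Psi(D)-\Psi(t),$$

$$S=(1-\nu^2\ell^2\rho^2)_+^2,\qquad h=SE,\qquad g=f-h=U+(1-S)E.$$

Since $|D|\le|t|$ and $|D-t|\le\omega$, the bounds (4) give

$$|E-q|\le\nu^3\ell\rho^2,\qquad|E_\rho|\le2\nu^3\ell\rho,\qquad|E_t-q'|\le4\alpha\ell\rho.\tag{5}$$

Everywhere, $1-S\le2\nu^2\ell^2\rho^2$. On the tube $\{\nu\ell\rho\le1\}$, which supports $S$, we have

$$\begin{gathered}1-S\ge\nu^2\ell^2\rho^2,\qquad|S_\rho|=4\nu^2\ell^2\rho\sqrt S\le4\nu\ell\sqrt S,\qquad\|\nabla^2S\|\le8\nu^2\ell^2,\\ |E|\le2/\ell,\qquad\|\nabla E\|\le2.\end{gathered}\tag{6}$$

**Step 3: Bounding the Feedback.** On the tube,

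$$h\le Sb_++\nu^3\ell\rho^2\le b_+-\nu^2\ell\rho^2(\ell b_+-\nu)\le b_+.$$

In the same way $h\ge-b_-$. Off the tube $h=0$. After adding a constant to $f$, the pair therefore has feedback bound

$$b'=\frac{b_++b_-}2=\frac{\ell}{2(\ell^2-1)}.$$

**Step 4: The PL Condition.** By (5), $|(1-S)E|\le3\nu^2\ell\rho^2$. Thus

$$(1-t)^2+0.49\,\ell\rho^2\le2g\le(1-t)^2+0.51\,\ell\rho^2,\tag{7}$$

and $\min g=g(u)=0$. By (5) and (6),

$$g_\rho=\tfrac\ell2\rho+(1-S)E_\rho-S_\rho E\ge\big(\tfrac12-2\nu^3-8\nu^2\big)\ell\rho\ge0.49\,\ell\rho.$$

Also $g_t=(t-1)+(1-S)E_t$ and $|1-t|\,|q'|\le\frac32$. Hence

$$g_t^2\ge(1-t)^2-6\nu^2\ell^2\rho^2-8\alpha|1-t|\ell\rho\ge(1-400\alpha^2)(1-t)^2-0.041\,\ell^2\rho^2.$$

Adding the squared components, and using $\ell\ge3$ and (7), we obtain

$$\|\nabla g\|^2\ge(1-400\alpha^2)(1-t)^2+0.59\,\ell\rho^2\ge2(1-400\alpha^2)\,g.$$

**Step 5: Smoothness.** Let $v$ be a unit vector whose component orthogonal to $u$ has length $z$. Outside $Z_u$,

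$$v^\top\nabla^2f\,v=\tfrac\ell2+\Psi''(D)\langle\nabla D,v\rangle^2+\Psi'(D)\,v^\top\nabla^2D\,v.$$

By (4), $|\langle\nabla D,v\rangle|\le\sqrt{1-z^2}+\alpha\beta+\alpha z$. Since $2\alpha z\le z^2/4+4\alpha^2$, its square is at most $1-\frac34z^2+O(\alpha^2)$. The first two terms together therefore have absolute value at most $\ell-\frac38\ell z^2+O(\alpha^2\ell)$.

Since $0\le v^\top\nabla^2n\,v\le(z^2+\beta^2)/n$ and $n\ge\beta|t|$, the last term has absolute value at most $2\nu^3\ell(z^2+\beta^2)$. Thus, with $\ell'=(1+C\alpha^2)\ell$,

$$|v^\top\nabla^2f\,v|\le\ell'-\tfrac13\ell z^2.\tag{8}$$

This also holds inside $Z_u$, where the Hessian is $\frac\ell2I$.

We claim that $f-\vartheta h$ is $\ell'$-smooth for every $\vartheta\in[0,1.1]$, which covers both $f$ and $g$. Its Hessian is

$$\big[(1-\vartheta S)\nabla^2f+\vartheta S\,\nabla^2U\big]-\vartheta\big[\nabla S\,\nabla E^\top+\nabla E\,\nabla S^\top+E\,\nabla^2S\big].$$

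Because $S$ does not depend on $t$, (6) bounds the quadratic form of the second bracket in absolute value by

$$16\nu\ell\sqrt S\,z+16\nu^2\ell z^2\le0.09\,\ell\,(S+z^2).$$

For the first bracket we use (8) and $\|\nabla^2U\|=\ell/2$.

- If $\vartheta S\le1$, its form has absolute value at most $\ell'-\frac13\ell z^2-\frac16\vartheta S\ell$. This slack absorbs the second term.
- If $\vartheta S>1$, the whole form has absolute value at most $0.1\ell'+0.55\ell+0.2\ell\le\ell'$.

This proves the claim.

**Step 6: The Gaps.** On $Z_u$ we have $f\ge\frac12$, while $f(u)=-b_-$. Also $|t|\le\alpha\rho$ there, so (7) gives $g\ge\frac12(1-\alpha^2)$. On $Z_u$, therefore,

$$\frac{\Delta}{b'}\ge\frac{\frac12+b_-}{b'}=\ell+1,\qquad\frac{\Delta^0}{b'}\ge(1-\alpha^2)\Big(\ell-\frac1\ell\Big).$$

Choose $\ell$ so that $\ell'/(1-400\alpha^2)=\kappa$. Then $\ell=(1-O(\alpha^2))\kappa\ge3$. Take $\alpha^2$ to be a sufficiently small absolute multiple of $\xi$. After rescaling, both gaps on $Z_u$ exceed $1-\xi$ times their floors.

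Finally, $\omega\ge\alpha\rho-\alpha\beta|t|$, so $Z_u$ contains $\{|t|\le\alpha\|x\|/2\}$. For uniform $u$ and a unit vector $v$, one has $\Pr[\langle u,v\rangle\ge a]\le e^{-da^2/2}$ for $0\le a<1$ [16, Lemma 2.2]. Lemma A.1 with $p_0=2e^{-\alpha^2d/8}$ completes the proof. ∎

## C Proofs of Main Theorems for the Trade-off

### C.1 Proof of Lemma 5.1

Normalize $L=b=1$, so that $\mu\le\frac14$.

**The Algorithm.** Let $m=\lfloor1/(784\xi)\rfloor$. Split the coordinates into at most $m$ blocks of size at most $\lceil d/m\rceil$. Let $\mathcal V$ be a union of $1$-nets of the unit spheres of the blocks, with $|\mathcal V|\le m3^{\lceil d/m\rceil}$. By considering the heaviest block of $y$, we see that every $y$ has a $v\in\mathcal V$ with

$$\langle v,y\rangle\ge\frac{\|y\|}{2\sqrt m}\ge14\sqrt\xi\,\|y\|.\tag{9}$$

After the warm start, repeat the following, always with step size $1$.

1. Run gradient descent until $p=\|\nabla f(x)\|\le\xi/100$.
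2. For each $v\in\mathcal V$, run $n=\lceil\log_2(1/\xi)\rceil$ gradient steps from $x+\sqrt\xi\,v$.
3. If some run ends at a value at most $f(x)-\xi$, move there. Otherwise output $x$.

The value of $f$ can fall by only $O(\kappa)$ in total. So step 1 makes $O(\kappa/\xi^2)$ evaluations overall, and there are $O(\kappa/\xi)$ repetitions. This gives the stated cost.

**A Large Gap Gives a Nearly Extremal Direction.** Translate so that the output is $x=0$ with $f(0)=0$. Suppose that $\Delta^0(0)>(1-\xi)F^0$. Then $s=s(0)$ satisfies $s^2>2(1-\xi)(1-\mu^2)$, and Lemma 4.2 gives $s\le p+\sqrt2\le\frac32$.

Apply Lemma 4.1 with $r=s/(1+\mu)$. It gives $y$ with $\|y\|\le r$ and

$$g(y)-g(0)\le-\frac{r^2}2-\frac{s^2}{2(1+\mu)}.$$

By (2), $h(y)-h(0)\le2-\frac{s^2}{2(1-\mu)}+2p$. Adding the two bounds,

$$f(y)\le-\tfrac12r^2+3\xi\le-\tfrac12\|y\|^2+3\xi.\tag{10}$$

Since $r^2\ge1.2(1-\xi)$ and $f(y)\ge-p\|y\|-\frac12\|y\|^2$, we also get $1\le\|y\|\le\frac32$.

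**Gradient Steps Double the Correlation.** For any $z$, smoothness gives

$$f(y)\ge f(z)+\langle\nabla f(z),y-z\rangle-\tfrac12\|y-z\|^2,\qquad0\le f(z)-\langle\nabla f(z),z\rangle+\tfrac12\|z\|^2.$$

Combining these with (10) yields

$$\langle z-\nabla f(z),\,y\rangle\ge2\langle z,y\rangle-\|z\|^2-3\xi.\tag{11}$$

Consider the run $z_0,\dots,z_n$ for the direction in (9). It has $\langle z_0,y\rangle\ge14\xi$ and $f(z_0)\le\xi$. Because the algorithm stopped, $f(z_n)>-\xi$. Hence $\sum_{j<n}\|\nabla f(z_j)\|^2\le4\xi$, which gives $\|z_j\|\le\sqrt\xi(1+2\sqrt j)$ and $\|z_j\|^2\le\xi(2+8j)$. Iterating (11),

$$2^{-n}\langle z_n,y\rangle\ge14\xi-\xi\sum_{j\ge0}2^{-j-1}(5+8j)=\xi.$$

Thus $\langle z_n,y\rangle\ge1$. But $\|z_n\|\|y\|\le\frac32\sqrt\xi(1+2\sqrt n)<1$ for $\xi\le1/784$, a contradiction. So the output has $\Delta^0\le(1-\xi)F^0$.

**The Shaped Gap.** In (3) we have $\delta\le\sqrt2$ and $\delta^2/(2\mu)\le\Delta^0$. Since $\kappa\ge4$,

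$$\Delta\le\tfrac32\kappa p+(1-\xi)(\kappa-1)+2\le(1-\xi/2)(\kappa+1).\qquad∎$$

### C.2 Proof of Lemma 5.2

**Part (a).** Let $\epsilon'=2\epsilon/3\ge4b$ and $r=8b/\sqrt{2\mu\epsilon'}$. At the current point $x$, take a $\sqrt{b/L}$-net of the ball of radius $r$, with at most $(1+14\sqrt{\kappa b/\epsilon})^d$ points. Make one gradient step of size $1/L$ from each. Move to a resulting point if its value is at most $f(x)-b$, and otherwise stop. After the warm start there are $O(\kappa)$ moves.

Suppose that $\Delta^0(x)\ge\epsilon'$. Then $r\le s(x)/\mu$, so Lemma 4.1 gives $y$ in the ball with $g(y)\le g(x)-s(x)r/2\le g(x)-4b$. Hence $f(y)\le f(x)-2b$. The net point $z$ nearest to $y$ satisfies

$$f\big(z-\tfrac1L\nabla f(z)\big)\le f(z)+\langle\nabla f(z),y-z\rangle+\tfrac L2\|y-z\|^2\le f(y)+L\|y-z\|^2\le f(x)-b.$$

So the algorithm stops only when $\Delta^0<\epsilon'$, and then $\Delta\le\Delta^0+2b\le\epsilon$.

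**Part (b).** We cut a narrow groove into a radial function and let the feedback conceal its entrance. Use $t,\rho$ as in B.2. Let $0<\alpha\le\frac19$, $0<w\le\frac1{20}$ and $a=\alpha w/2$. Define

$$B(t)=\begin{cases}0,&t\le-w,\\2(t+w)^2/w,&-w\le t\le0,\\2w+4t,&t\ge0,\end{cases}\qquad y=\frac{\rho}{\alpha(B+w)},\qquad\chi(y)=(1-y^2)_+^2.$$

Put $\Gamma=B\chi(y)$ and $\psi_0=1+\sqrt{\|x\|^2+a^2}$. Fix a nondecreasing, piecewise quadratic $C^1$ function $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$\psi=\psi_0-\Gamma,\qquad g=2\psi^2,\qquad f=2\big(\psi_0-\zeta(t/w)\Gamma\big)^2.$$

Both $f$ and $g$ have minimum $0$, because the squared expressions change sign along the axis.

**The PL Condition.** We have

$$\Gamma_t=B'\Big(\chi+\frac B{B+w}\,y|\chi'|\Big)\ge0,\qquad-\Gamma_\rho=\frac{B\,|\chi'|}{\alpha(B+w)}\ge0.$$

There are four cases.

- If $t\ge0$ and $y\le\frac12$, then $\psi_t\le1-4\cdot\frac9{16}<-1$.
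- If $t\ge0$ and $y\ge\frac12$, then $\chi\le|\chi'|/2$, so $\Gamma_t\le6|\chi'|\le-\Gamma_\rho$. Also $\rho\ge a$. Hence $\psi_t+\psi_\rho\ge(t+\rho)/\sqrt{\|x\|^2+a^2}\ge1/\sqrt2$.
- If $t<0$ and $\|x\|\ge a$, then corresponding partial derivatives of $\psi_0$ and $-\Gamma$ have the same sign. Hence $\|\nabla\psi\|\ge\|\nabla\psi_0\|\ge1/\sqrt2$.
- If $t<0$ and $\|x\|<a$, then $y\le\frac12$ and $B'\ge2$, so $\psi_t\le-\frac98$.

Thus $\|\nabla\psi\|\ge\frac12$ everywhere, which gives $\|\nabla g\|^2\ge2g$.

**Smoothness and Feedback.** Put $M=B+w$. On the support of $\Gamma$ we have $\|x\|=O(M)$. There, both $\Gamma$ and $\zeta\Gamma$ have size $O(M)$, gradient $O(1/\alpha)$ and Hessian $O(1/(\alpha^2M))$. Everywhere, both squared expressions are $O(1+\|x\|)$ before squaring, and $\|\nabla^2\psi_0\|\le(\|x\|^2+a^2)^{-1/2}$. By the product rule, $f$ and $g$ have Hessians of norm $O(1/(\alpha^2w))$.

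The two functions differ only where $t\le2w$ and $\Gamma>0$. In that region $\Gamma\le10w$ and $\|x\|=O(w)$. So, for an absolute $C_1\ge20$, both are $C_1/(\alpha^2w)$-smooth and $|f-g|\le C_1w/2$.

**Hiding the Groove.** Let $Z_u$ be the complement of $\{t\ge w,\ \rho\le7\alpha t\}$. On this open set, $f=2\psi_0^2\ge2$ and $g\ge2(1-6w)^2>\frac12$.

A spherical cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{d-1}\phi$. To see this, substitute $v=v'\sin\phi$ in its area integral $\int_0^{\sin\phi}v^{d-2}(1-v^2)^{-1/2}\,dv$. Hence $\Pr[x\notin Z_u]\le(7\alpha)^{d-1}$.

Choose $w=b/(C_1\epsilon)$ and $\alpha^2=C_1^2\epsilon/(\kappa b)$, and multiply both functions by $2\epsilon$. The condition number is then $\kappa$, the feedback is at most $b$, and both gaps exceed $\epsilon$ on $Z_u$. Lemma A.1 proves the claim with $C=81C_1^2$. If this choice gives $\alpha>\frac19$, the claim is vacuous. ∎

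### C.3 Proof of Theorem 5.1

Let $\Lambda>1$ be the ratio of the relevant floor to $\epsilon$, and put $\xi'=1-1/\Lambda\le\log\Lambda$. Both floors lie in $[\frac{15}{16}\kappa b,\frac54\kappa b]$.

**Lower Bound.** If $\Lambda$ exceeds a large absolute constant, Lemma 5.2(b) gives $N+1\ge\frac12\Lambda^{(d-1)/4}\ge\frac12\Lambda^{d/8}$. Otherwise $\xi'\ge c\log\Lambda$, and Theorem 4.2 gives $N+1\ge\frac14e^{c\xi'd}$.

**Upper Bound.** If $\xi'\le1/1568$, apply Lemma 5.1 with $\xi=\max\{2\xi',1/(784d)\}$. Otherwise $\Lambda$ is bounded away from $1$, so $1+14\sqrt{\kappa b/\epsilon}\le\Lambda^C$, and Lemma 5.2(a) applies. ∎

### C.4 Proof of Theorem 5.2

Take the pairs of B.2, centered and scaled so that $|h|\le(1-1/K)b$. Give every client the intrinsic reward $-(1-\gamma)f$. Put $\vartheta=K/(K-1)\le1.1$, and set $H_1=0$ and $\lambda H_k=(1-\gamma)\vartheta h$ for $k\ge2$.

Assumption 3 holds by construction. The objectives $J_1=-f$ and $J_k=-(f-\vartheta h)$ are $L$-smooth by Step 5. Their average is $J=-g$, which is $\mu$-PL and has initial gap at most $\kappa b$.

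FedRLHF with $\tau=1$ and $\eta=1/L$ is gradient ascent on $J$, so it reduces this gap to $b$ in $O(\kappa\log\kappa)$ rounds. Since $|J_1-J|\le b$, the first claim follows. Client 1 alone observes only $f$, so the second claim follows from Step 6. ∎
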